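# UNIFORM $L_1$-LARGE DEVIATIONS BY RESAMPLING AN ARBITRARY DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

The $L_1$-errors of histograms and of nonnegative kernel estimators share a large deviation rate function $g$. We show that this exponent can be obtained from any estimator. Suppose that, on a class of densities satisfying $\int f^2/\nu\le A$ for a reference density $\nu$, some estimator has median error at most $\epsilon\le1$ from $m$ observations. When $n\gg m\log(eA/\epsilon)$, we turn it into a randomized estimator whose error exceeds $\lambda$ with probability at most $\exp\{-(1-o(1))ng(\lambda)\}$. This holds uniformly over the class, at all levels $\lambda\gg\epsilon+n^{-1/2}$ bounded away from 2. The class is otherwise arbitrary and may depend on $n$. In this generality neither $g$ nor the logarithmic factor can be improved. If the class is also convex, the minimax error at confidence $1-e^{-s}$ is asymptotically equal to an information radius, provided that $s\to\infty$, $s=O(n)$ and this radius is large compared with $\epsilon$.

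*AMS subject classifications:* Primary 60F10, 62G07; secondary 62C20, 62G10.

*Keywords and phrases:* aggregation, Bahadur slope, $L_1$-distance, large and moderate deviations, minimax estimation, resampling.

## 1. Introduction.

Let $\mathcal X$ be a standard Borel space, for instance an interval, with a $\sigma$-finite measure $\mu$. We observe independent variables $X_1,\dots,X_n$ with density $f$ relative to $\mu$. Their law is written $P_f$, and $\|\cdot\|$ is the norm of $L_1(\mu)$. An estimator is a measurable $L_1$-valued function of the observations and, possibly, of independent auxiliary randomness.

For nonnegative kernel estimators and for histograms, Louani [15] and Beirlant, Devroye, Györfi and Vajda [3] proved that
$$P_f(\|f_n-f\|>\lambda)=\exp\{-ng(\lambda)+o(n)\},$$
with a function $g$ that does not depend on $f$. Berrahou and Louani [5] obtained the same rate for delta-sequence estimators $n^{-1}\sum_i\delta_n(x,X_i)$, uniformly over a class of densities. They assume that the bias vanishes uniformly and that the random part of the error is dominated by that of a histogram with $o(n)$ cells. Their motivation is the Bahadur slope of tests of composite hypotheses.

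The exponent $g$ is Bahadur's bound for consistent estimators (see [1, 14]). On many classes, however, histograms and nonnegative kernels are far from the most accurate estimators. One may therefore ask whether $g$ is tied to these smoothers, or whether it is available at every level that some estimator can reach.

Suppose that $m$ observations give median error $\epsilon$, and that we want an error of order $\lambda\ge\epsilon$ with failure probability $\delta$. Three general tools are in use.

- (i) *Bounded differences.* The error of a nonnegative delta-sequence estimator of total mass one exceeds its mean by $\lambda$ with probability at most $e^{-n\lambda^2/2}$ (see Devroye and Lugosi [10]). This requires each observation to have little influence.

- (ii) *Repetition.* Any estimator can be run on disjoint blocks and the results combined by a median, as in Nemirovsky and Yudin [19]. This takes order $m\log(1/\delta)$ observations, so the exponent is of order $1/m$.

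- (iii) *Minimum distance.* Selection from an $\epsilon$-net with $N$ points takes order $\lambda^{-2}\log(N/\delta)$ observations (Yatracos [21]; see also [2, 8, 9, 10]). The term $\lambda^{-2}\log N$ can exceed $m$ by a factor $\lambda^{-2}$.

We prove that accuracy and confidence can be paid for separately, with $g$ governing the price of confidence. If $\int f^2/\nu\le A$ on the class and $\lambda\le1$, then for any $0<\eta<1$ the error $2\epsilon+\lambda$ is reached with
$$(1+\eta)\frac{\log(1/\delta)}{g(\lambda)}+C_\eta\Big(m\log\frac{eA}{\lambda}+\frac1{\lambda^2}\Big) \tag{1.1}$$
observations. The initial estimator need not be linear or stable. The gain over [5] concerns levels that tend to zero and classes that grow with $n$. We also show that the factor $\log(eA/\lambda)$ is necessary. For convex classes and levels large compared with $\epsilon$, we then determine the best accuracy attainable at a prescribed high confidence.

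We end this section with some notation. Let $K(q,f)=\int q\log(q/f)\,d\mu$, and let $\mathrm{kl}(b,a)$ be the same divergence between Bernoulli laws with means $b$ and $a$. For $0\le\lambda<2$, the rate function of [5, 15] is
$$g(\lambda)=\inf\{\mathrm{kl}(a+\lambda/2,\,a):0\le a\le1-\lambda/2\}.$$
It is convex, because kl is jointly convex, and it increases from $0$ to $\infty$. Pinsker's inequality and the choice $a=1/2-\lambda/4$ give
$$\lambda^2/2\le g(\lambda)\le\lambda^2/(2-\lambda). \tag{1.2}$$
By convexity, $g(\lambda)-g((1-\eta)\lambda)\le(\eta/c)\,g((1+c)\lambda)$ whenever $c>0$ and $(1+c)\lambda<2$. Hence for each $\lambda_0<2$ there is $C_0$ such that
$$g((1-\eta)\lambda)\ge(1-C_0\eta)\,g(\lambda),\qquad \lambda\le\lambda_0,\ 0<\eta<1. \tag{1.3}$$

## 2. Results.

Fix a positive density $\nu$ and a density-valued estimator $T$ based on $m$ observations. For a density $f$, put
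$$\epsilon(f)=\min\{\epsilon:P_f(\|T-f\|\le\epsilon)\ge1/2\},\qquad A(f)=\int f^2/\nu\,d\mu\ \ge 1.$$
Write $n=n_1+n_2$ with $n_1\ge16m$ and $n_2\ge1$, and set $p=4m/n_1$. The new estimator is built in two steps.

*Step 1 (resampling).* Draw an integer $U\ge1$ with $P(U=u)=2^{-u}$, and set $a=\min(1,2^U/n_1)$. For $i=1,\dots,n_1$, independently, do one of the following:

- with probability $p$, append $X_i$ to a list;
- with probability $pa$, append a fresh point drawn from $\nu$;
- otherwise, append nothing.

Apply $T$ to the first $m$ points of the list, or return $\nu$ if the list is too short. Call the result a *candidate*. Repeat the whole step independently, with the same data, to get candidates $c_1,c_2,\dots$

*Step 2 (aggregation).* Let $M=\lceil e^n\rceil$. For positive weights $\pi_1,\dots,\pi_M$ with sum one, there are a density $\varphi$, a number $v\in[0,1]$ and functions $\psi_k:\mathcal X\to[0,1]$ such that
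$$\psi_k=1\text{ on }\{c_k<\varphi\},\qquad\psi_k=0\text{ on }\{c_k>\varphi\},\qquad\sum_k\pi_k\psi_k\equiv v. \tag{2.1}$$
Here $\varphi(x)$ is a weighted quantile of $c_1(x),\dots,c_M(x)$; the formula is given in Section 3. Put
$$W_{0,k}=\frac1{k(k+1)},\qquad\beta_k=\min\Big\{\frac12,\sqrt{\frac{\log (k(k+1))}{n_2}}\Big\}.$$
For $j=1,\dots,n_2$, let $\varphi_j$ and $\psi_{j,k}$ satisfy (2.1) for weights proportional to $\beta_kW_{j-1,k}$, and set
$$\xi_{j,k}=\int\psi_{j,k}\varphi_j\,d\mu-\psi_{j,k}(X_{n_1+j}),\qquad W_{j,k}=W_{j-1,k}(1+\beta_k\xi_{j,k}).$$
The estimator is the density $f_n=n_2^{-1}\sum_j\varphi_j$.

**Theorem 2.1** *Let $f$ be any density with $A(f)<\infty$, let $s\ge1$, and put $\ell=\log\{A(f)(e+n_1/s)\}$. With $P_f$-probability at least $1-3e^{-s}$,*
$$\|f_n-f\|\le2\epsilon(f)+g^{-1}\Big(\frac s{n_2}\Big)+160\sqrt{\frac s{n_2}\Big(\frac{m\ell}{n_1}+\frac{\log 2s}{s}\Big)}. \tag{2.2}$$

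The estimator depends neither on $s$ nor on a class of densities, and $\epsilon(f)$ is the error of $T$ at $f$ itself. The bound therefore reflects any adaptation achieved by $T$. The theorem rests on one lemma for each step.

**Lemma 2.1** *In the setting of Theorem 2.1, with probability at least $1-2e^{-s}$, one of the first $\lceil512s^2\exp(704\,ms\ell/n_1)\rceil$ candidates lies within $\epsilon(f)$ of $f$.*

**Lemma 2.2** *Fix the densities $c_1,\dots,c_M$. For every density $f$, every $k\le M$ and every $s>0$, with probability at least $1-e^{-s}$,*
$$\|f_n-c_k\|\le\|f-c_k\|+g^{-1}(s/n_2)+6\sqrt{\log(k+1)/n_2}.$$

**Remark 2.1** Lemma 2.1 is the main point. When $n_1\gg m\ell$, a list of only $e^{o(s)}$ candidates fails with probability at most $2e^{-s}$. Its proof conditions on the bad event, as in Marton [16], and its form resembles reverse hypercontractivity [18]. Blanc and Valiant [7] use subsampling for a related purpose, against adaptive contamination. Step 2 combines the dual test functions of [8, 9] with Blackwell's approachability argument [6] and the multiplicative update of [11].

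Now let $\Theta_n$ be arbitrary classes of densities, subject to the following hypotheses.

**(H₁)** There is a positive density $\nu_n$ such that $\int f^2/\nu_n\,d\mu\le A_n$ for all $f\in\Theta_n$.

**(H₂)** Some density-valued estimator based on $m_n$ observations satisfies $\epsilon(f)\le\epsilon_n$ for all $f\in\Theta_n$, where $0<\epsilon_n\le1$.

**(H₃)** $m_n\log(eA_n/\epsilon_n)=o(n)$.

Under these hypotheses we choose $n_1$ so that
$$m_n\log(eA_n/\epsilon_n)=o(n_1),\qquad n_1=o(n). \tag{2.3}$$
Call a sequence of levels $(\lambda_n)$ *admissible* if $\lambda_n/\epsilon_n\to\infty$, $n\lambda_n^2\to\infty$ and $\limsup\lambda_n<2$.

**Corollary 2.1** *(a) Under (H₁)–(H₃), the same estimator $f_n$ satisfies, for every admissible sequence,*
$$\limsup_{n\to\infty}\ \sup_{f\in\Theta_n}\frac1{ng(\lambda_n)}\log P_f(\|f_n-f\|>\lambda_n)\le-1. \tag{2.4}$$

*(b) Suppose that $A(f)\le A$ and $\epsilon(f)\le\epsilon$ on a class $\Theta$. Let $0<\lambda\le1$ and $0<\eta,\delta<1$. One can choose $n_1,n_2$ so that $\sup_{f\in\Theta}P_f(\|f_n-f\|>2\epsilon+\lambda)\le\delta$ and $n$ is at most (1.1), where $C_\eta$ depends only on $\eta$.*

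**Remark 2.2** The function $g$ cannot be increased in (2.4). If an estimator is consistent at $q$ and $\|q-f\|>\lambda$, Bahadur's change of measure [1] gives
$$\liminf n^{-1}\log P_f(\|f_n-f\|>\lambda)\ge-K(q,f).$$
Over the mixtures of two fixed densities with disjoint supports, the infimum of these divergences is already $g(\lambda)$.

On a particular class, and at a confidence fixed in advance, one may do better than $g$. For a finite set $S\subset L_1$, let $\operatorname{rad}S=\inf_{c\in L_1}\max_{f\in S}\|f-c\|$. Define the *information radius*
$$\rho_n(r)=\sup\Big\{\operatorname{rad}S:\ S\subset\Theta_n\text{ finite},\ \max_{f\in S}K(q,f)\le r\text{ for some density }q\Big\}.$$
Taking $c=q$ shows that $\rho_n(r)\le g^{-1}(r)\le\sqrt{2r}$. Let $\lambda_n^*(s)$ be the infimum of the levels $\lambda$ for which some estimator $\hat f$ based on $n$ observations has $\sup_{f\in\Theta_n}P_f(\|\hat f-f\|>\lambda)\le e^{-s}$.

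**Theorem 2.2** *Let the classes $\Theta_n$ be convex and satisfy (H₁)–(H₃). If $s_n\to\infty$, $s_n=O(n)$ and $\rho_n(s_n/n)/\epsilon_n\to\infty$, then*
$$\lim_{n\to\infty}\frac{\lambda_n^*(s_n)}{\rho_n(s_n/n)}=1.$$

Quantities of this type occur in the large deviation minimax theory of Puhalskii and Spokoiny [20], for experiments that obey a large deviation principle. No such principle is assumed here, and the level may decrease almost to the minimax risk. The proof uses Lemma 2.1 and three further lemmas.

**Lemma 2.3** *For every $k\ge1$, a finite set $S$ of densities has a subset $S'$ with at most $k$ elements such that $\operatorname{rad}S'\ge(1-k^{-1/2})\operatorname{rad}S$.*

**Lemma 2.4** *Let $C_1,\dots,C_k$ be nonempty convex sets of densities. Suppose that $\max_jK(q,f_j)\ge r$ for all densities $q$ and all $f_j\in C_j$. Then there is a randomized rule, based on $N$ observations, which always rejects one index and satisfies $P_f(j\text{ is rejected})\le e^{-Nr}$ for all $j$ and all $f\in C_j$.*

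**Lemma 2.5** *Fix $k$, and let $r=r_n$ be bounded with $nr\to\infty$. Uniformly over densities $q,f_1,\dots,f_k$ with $\max_jK(q,f_j)\le r$,*
$$\int\min_jf_j^{\otimes n}\,d\mu^{\otimes n}\ge e^{-(1+o(1))nr}.$$

Lemma 2.4 follows Le Cam's treatment of two convex hypotheses [13]. For fixed simple hypotheses, the exponent in Lemmas 2.4 and 2.5 is the multivariate Chernoff divergence (see [17]).

### Discussion of the conditions

Hypothesis (H₁) holds with constant $A_n$ for any class that is bounded in $L_2$ and supported by a set of finite measure. Requiring $T$ to be a density is harmless, since normalizing the positive part of an estimator at most doubles its error. If such a class has minimax risk $O(m^{-\gamma})$ with $0<\gamma\le1/2$, then any given levels $\lambda_n\gg(\log n/n)^\gamma$, bounded away from 2, are admissible for a suitable choice of $m_n$ and $\epsilon_n$.

The next result shows that the logarithm in (H₃) is necessary. Its construction hides a label in rare observations, an idea used by Ben-David, Bie, Kamath and Lechner [4] to separate learning from robust learning.

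**Proposition 2.1** *Let $\mathcal X=(0,2)$ with Lebesgue measure and $\nu=1/2$. Let $A\ge4$, $0<\lambda\le1/3$ and $m\ge16/\lambda^2$. There is a finite class $\Theta$ of densities $f\le A\nu$ on which some estimator based on $m$ observations has $\epsilon(f)=0$, whereas every estimator $\hat f$ based on $n\le m\log(A/\lambda)/2304$ observations has*
$$\max_{f\in\Theta}P_f(\|\hat f-f\|>\lambda)\ge\tfrac14e^{-ng(\lambda)/2}.$$

Taking $A=4$, $\lambda_n=n^{-1/4}$ and $\epsilon_n=\lambda_n^2$ shows that $o(n)$ cannot be replaced by $O(n)$ in (H₃). Letting $A\to\infty$ shows that (H₁) cannot simply be dropped.

Both (H₁) and the logarithm serve only to restore a few missing observations. To make this precise, let $Y_1,\dots,Y_{m+d}$ be independent with density $f$. Let $\epsilon(f,d)$ be the smallest median of $\max_I\|T(Y_I)-f\|$, where $Y_I$ ranges over the subsequences of length $m$.

**Proposition 2.2** *Run Step 1 with $a=0$. For every density $f$ and $1\le s\le n_1/64$, inequality (2.2) holds with probability at least $1-3e^{-s}$, with $\ell$ replaced by $1$ and $\epsilon(f)$ replaced by $\epsilon(f,\lfloor64ms/n_1\rfloor)$.*

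Some tolerance to deletions is also necessary. If $P_f(\|T-f\|>\lambda)\le e^{-s}$, a union bound gives $\epsilon(f,d)\le\lambda$ whenever $\binom{m+d}d\le e^s/2$.

As an example, take a possibly signed delta-sequence with $\sup_u\|\delta(\cdot,u)\|\le L$. Let $\epsilon_0(f)$ be the median error of the associated estimator, and let $T$ be its normalized positive part. Then $\epsilon(f,d)\le2\epsilon_0(f)+4Ld/m$. When $s$ is of order $n\lambda^2$ and $n_1$ is a fixed fraction of $n$, the extra term is $O(L\lambda^2)$. For bounded $L$, this is negligible compared with $\lambda$ as $\lambda\to0$.

### Application

To test a composite hypothesis $\Theta_n^0\subset\Theta_n$, use, as in [5], the statistic $V_n=\inf_{h\in\Theta_n^0}\|f_n-h\|$. Its $P$-value $L_n$ is the value at $t=V_n$ of $\sup_{h\in\Theta_n^0}P_h(V_n\ge t)$.

**Corollary 2.2** *Assume (H₁)–(H₃). Let the observations have density $f^{(n)}\in\Theta_n$, and suppose that the distances $\Delta_n=\inf_{h\in\Theta_n^0}\|f^{(n)}-h\|$ are admissible. Then, for every $\eta>0$, with probability tending to one,*
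$$\log L_n\le-(1-\eta)\,ng(\Delta_n).$$

**Remark 2.3** This is the lower bound $2g(\Delta_n)$ for the Bahadur slope, and it covers alternatives that approach the hypothesis. We do not claim equality, since under the hypothesis $V_n$ may be smaller than $\|f_n-f\|$.

## 3. Proofs.

We write $D(y,z)=y\log(y/z)-y+z$. Thus $0\le D(y,z)\le(y-z)^2/z$ and $K(q,f)=\int D(q,f)\,d\mu$. We also use the standard inequality $\int(\sqrt f-\sqrt q)^2d\mu\le K(q,f)$.

**Proof of Lemma 2.1** Write $X=(X_1,\dots,X_{n_1})$ and $A=A(f)$. Let $\Pi$ be the conditional probability, given $X$, that a candidate lies within $\epsilon(f)$ of $f$. Put
$$\Pi_0=(512s)^{-1}\exp(-704\,ms\ell/n_1).$$
On $\{\Pi\ge\Pi_0\}$, the first $\lceil s/\Pi_0\rceil$ candidates all fail with conditional probability at most $e^{-s}$. It is therefore enough to prove that $P_f(\Pi<\Pi_0)\le e^{-s}$.

Suppose the contrary. Let $Q$ be the law of $X$ conditioned on $\{\Pi<\Pi_0\}$, and let $q_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$ under $Q$. The chain rule gives
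$$\sum_iE_QK(q_i,f)=-\log P_f(\Pi<\Pi_0)\le s.$$
Set
$$r_i=\min(f/q_i,2),\qquad h_i=(f-2q_i)_+,\qquad\alpha_i=\int h_i\,d\mu,$$
with $r_i=2$ where $q_i=0$. Then $q_ir_i+h_i=f$. We have the pointwise bounds
$$q_i(r_i-1)^2\le6(\sqrt f-\sqrt{q_i})^2,\qquad h_i\le2(\sqrt f-\sqrt{q_i})^2.$$
The first follows from $(\sqrt{r_i}+1)^2\le6$, and the second from $(\sqrt f-2\sqrt{q_i})^2\ge0$. Hence
$$\sum_iE_Q(r_i(X_i)-1)^2\le6s,\qquad\sum_iE_Q\alpha_i\le2s. \tag{3.1}$$

Choose the integer $u\ge1$ with $s<2^u\le2s$, and put $a=\min(1,2^u/n_1)$. We compare two joint laws of the data and the decisions of Step 1. Under both, $X$ has law $Q$ and the decisions are independent given $X$.

- Under $R$, the decisions are those of Step 1 with $U=u$.
- Under $R'$, we append $X_i$ with probability $pr_i(X_i)$, append a fresh point with density $h_i/\alpha_i$ with probability $p\alpha_i$, and otherwise append nothing.

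The law $R'$ is well defined because $p\le1/4$. Let $S$ be the event that the list has at least $m$ points and the candidate lies within $\epsilon(f)$ of $f$. Then
$$R(S)\le2^uE_Q\Pi<2s\Pi_0. \tag{3.2}$$

*The probability of $S$ under $R'$.* Given the earlier observations and decisions, $X_i$ has density $q_i$. The point appended at time $i$ therefore has sub-probability density $p(q_ir_i+h_i)=pf$, whatever the past. So the length of the list is binomial with mean $4m$, and given its length the list is an independent sample from $f$. By Chebyshev's inequality, the length is below $2m$ with probability at most $4m/(2m+1)^2\le1/2$. Thus $R'(S)\ge1/4$.

*The divergence between $R'$ and $R$.* Given $X$, write $r=r_i(X_i)$. The divergence between the two laws of the $i$th decision is
$$D(1-pr-p\alpha_i,\,1-p-pa)+D(pr,p)+\int D(ph_i,pa\nu)\,d\mu.$$
Since $1-p-pa\ge1/2$, the first term is at most
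$$2p^2(r-1+\alpha_i-a)^2\le p\{(r-1)^2+\alpha_i+a\}.$$
The second term is at most $p(r-1)^2$. For the third, $h_i\le f$ gives
$$\log\frac{h_i}{a\nu}\le\log\frac A{a^2}+\frac{af}{A\nu},$$
so that term is at most $p\{\alpha_i\log(A/a^2)-\alpha_i+2a\}$. The three terms add up to at most
$$p\{2(r-1)^2+\alpha_i\log(A/a^2)+3a\}.$$
Now $0\le\log(A/a^2)\le2\ell$, $an_1\le2s$ and $\ell\ge1$. Summing over $i$ and using (3.1), we get
$$K(R',R)\le p(12s+4s\ell+6s)\le88\,ms\ell/n_1. \tag{3.3}$$

On the other hand, the data processing inequality, (3.2) and the weaker bound $R'(S)\ge1/8$ give
$$K(R',R)\ge R'(S)\log\frac1{R(S)}-\log2>\frac18\log\frac1{2s\Pi_0}-\log2=\frac{88\,ms\ell}{n_1}.$$
This contradicts (3.3). ■

**Proof of Lemma 2.2** We first construct the objects in (2.1). For $v\in[0,1]$, define the lower and upper quantiles
$$\varphi_v^-(x)=\min\{c_k(x):\pi\{l:c_l(x)\le c_k(x)\}\ge v\},$$
$$\varphi_v^+(x)=\max\{c_k(x):\pi\{l:c_l(x)<c_k(x)\}\le v\}.$$
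The function $\varphi_v^-$ is nondecreasing and left-continuous in $v$, with right limit $\varphi_v^+$ for $v<1$. Also $\varphi_0^-=\min_kc_k$ and $\varphi_1^+=\max_kc_k$.

Take the largest $v$ with $\int\varphi_v^-\le1$. By dominated convergence $\int\varphi_v^+\ge1$, so a convex combination $\varphi$ of $\varphi_v^-$ and $\varphi_v^+$ is a density. At every $x$,
$$\pi\{k:c_k(x)<\varphi(x)\}\le v\le\pi\{k:c_k(x)\le\varphi(x)\}.$$
We obtain (2.1) by giving $\psi_k(x)$ a suitable common value in $[0,1]$ for the indices with $c_k(x)=\varphi(x)$. All these operations are measurable.

By the last identity in (2.1), $\sum_k\beta_kW_{j-1,k}\xi_{j,k}=0$. Thus $\sum_kW_{j,k}$ does not depend on $j$, and $W_{n_2,k}\le1$. Put $H_k=\log(k(k+1))$. Since $|\xi_{j,k}|\le1$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\sum_j\xi_{j,k}\le H_k/\beta_k+n_2\beta_k$. Therefore
$$\sum_j\xi_{j,k}\le2\sqrt{n_2H_k}. \tag{3.4}$$
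When $\beta_k=1/2$, this follows instead from the trivial bound $n_2$.

Let $Z_j=\psi_{j,k}(X_{n_1+j})-\int\psi_{j,k}f\,d\mu$. By Scheffé's identity,
$$\|\varphi_j-c_k\|=2\int\psi_{j,k}(\varphi_j-c_k)\,d\mu\le2\xi_{j,k}+2Z_j+\|f-c_k\|. \tag{3.5}$$

We bound $\sum_jZ_j$ by Hoeffding's method [12]. Let $\lambda=g^{-1}(s/n_2)$, and let $t\ge0$ be a subgradient of $g$ at $\lambda$. Given the past, $\psi_{j,k}(X_{n_1+j})$ lies in $[0,1]$ and has some mean $\theta$. By convexity of the exponential,
$$\log E(e^{2tZ_j}\mid\text{past})\le\log(1-\theta+\theta e^{2t})-2t\theta=\max_{0\le b\le1}\{2t(b-\theta)-\mathrm{kl}(b,\theta)\}.$$
The last expression is at most $\sup_{0\le y<2}\{ty-g(y)\}=t\lambda-g(\lambda)$. Markov's inequality gives
$$P_f\Big(2\sum_jZ_j>n_2\lambda\Big)\le e^{-n_2g(\lambda)}=e^{-s}.$$
Average (3.5) over $j$, and use (3.4) with $4\sqrt{H_k}\le6\sqrt{\log(k+1)}$. ■

**Proof of Lemma 2.3** For a probability $\pi$ on $S$, let $\Phi(\pi)=\inf_c\sum_f\pi_f\|f-c\|$. The set of $y\in\mathbb R^S$ that dominate $(\|f-c\|)_{f\in S}$ for some $c$ is convex. It is disjoint from $(-\infty,\operatorname{rad}S)^S$, so separation gives $\pi$ with $\Phi(\pi)\ge\operatorname{rad}S$.

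The infimum defining $\Phi$ is attained at a pointwise median. Hence
$$\Phi(\pi)=\int\!\!\int_0^\infty\min(w,1-w)\,dt\,d\mu(x),\qquad w=\pi\{f:f(x)>t\}.$$
Let $\hat\pi$ be the empirical measure of $k$ independent draws from $\pi$, and define $\hat w$ accordingly. For $w\le1/2$,
$$E|\hat w-\tfrac12|\le\sqrt{(\tfrac12-w)^2+w(1-w)/k}\le\tfrac12-w+w/\sqrt k.$$
By symmetry, $E\min(\hat w,1-\hat w)\ge(1-k^{-1/2})\min(w,1-w)$ for all $w$. Some realization therefore has $\Phi(\hat\pi)\ge(1-k^{-1/2})\Phi(\pi)$. Its support has radius at least $\Phi(\hat\pi)$. ■

**Proof of Lemma 2.4** Consider the $y\in\mathbb R^k$ for which there are $q$ and $f_j\in C_j$ with $K(q,f_j)\le y_j$ for all $j$. They form a convex set, disjoint from $(-\infty,r)^k$. By separation there is a probability vector $\gamma$ such that $\sum_j\gamma_jK(q,f_j)\ge r$ whenever all these divergences are finite.

Let $H(y)=\prod_jy_j^{\gamma_j}$ if all $y_j>0$, and $H(y)=0$ otherwise. Fix $f_j\in C_j$, and put
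$$B_t=\{0<\max_jf_j\le t\min_jf_j\},\qquad z_t=\int_{B_t}H(f_1,\dots,f_k)\,d\mu.$$
If $z_t>0$, the density $q=z_t^{-1}H(f_1,\dots,f_k)\mathbf 1_{B_t}$ has finite divergences, and $\sum_j\gamma_jK(q,f_j)=-\log z_t$. Letting $t\to\infty$ gives
$$\int H(f_1,\dots,f_k)\,d\mu\le e^{-r}. \tag{3.6}$$

Let $F_j$ be a finite mixture of products $f^{\otimes N}$ with $f\in C_j$. Under $F_j$, the conditional density of each coordinate given the earlier ones belongs to $C_j$. Since $H$ is multiplicative, integrating one coordinate at a time with (3.6) yields
$$\int\min_jF_j\le\int H(F_1,\dots,F_k)\le e^{-Nr}. \tag{3.7}$$

A rule is a family of functions $\tau_j\ge0$ on $\mathcal X^N$ with sum one. The rules form a convex weak-* compact set, and the required inequalities $\int\tau_jf^{\otimes N}\le e^{-Nr}$ are affine and continuous. By compactness and separation, they have a common solution if each finite convex combination of them has a solution. The left side of such a combination is $\sum_jw_j\int\tau_jF_j$ with $0\le w_j\le1$. Its minimum is $\int\min_jw_jF_j$, which is at most $e^{-Nr}$ by (3.7). ■

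**Proof of Lemma 2.5** Put $t=\sqrt{nr}$ and $B=\{0<q\le e^t\min_jf_j\}$. Let $b=\int_{B^c}q$ and $b_j=\int_{B^c}f_j$.

On $\{q>e^tf_j\}$ we have $D(q,f_j)\ge(t-1)q$. Hence $b\le kr/(t-1)=o(r)$. Also $(\sqrt{b_j}-\sqrt b)^2\le r$, so $b_j=O(r)$. The log-sum inequality gives
$$\int_Bq\log\frac q{f_j}\le r+b\log\frac{b_j}b\le r+\sqrt{bb_j}=(1+o(1))r.$$
Since $y^2\le(2+t)(e^{-y}-1+y)$ for $y\le t$, we also have $\int_Bq\log^2(q/f_j)\le(2+t)r$.

Let $Y_1,\dots,Y_n$ be independent with density $q\mathbf 1_B/(1-b)$, and set $S_j=\sum_i\log(q/f_j)(Y_i)$. Then
$$E\max_jS_j\le\max_jES_j+\Big(\sum_j\operatorname{Var}S_j\Big)^{1/2}\le(1+o(1))nr.$$
By Jensen's inequality,
$$\int\min_jf_j^{\otimes n}\ge(1-b)^nEe^{-\max_jS_j}\ge e^{-(1+o(1))nr}.\qquad■$$

**Proof of Proposition 2.1** Put $\alpha=\lambda^2/8$, $k=\lfloor\alpha m/2\rfloor$ and $b=\lfloor A/(2\alpha)\rfloor$. Then $k\ge\max(1,\lambda^2m/32)$ and $b/4\ge A/\lambda\ge12$.

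A Hamming ball of radius $k/2$ in $\{1,\dots,b\}^k$ has at most $2^kb^{k/2}$ elements. So there are $N\ge(b/4)^{k/2}$ words $z^1,\dots,z^N$ at mutual distances greater than $k/2$. In particular,
$$N\ge4,\qquad\log N\ge\frac{\lambda^2m}{64}\log\frac A\lambda.$$

Cut $(1,2)$ into $kb$ equal intervals $I_{i,l}$, with $i\le k$ and $l\le b$. Let $\sigma_1,\dots,\sigma_N$ be distinct Rademacher functions on $(0,1)$. The class consists of the densities
$$h_j=(1-\alpha)(1+3\lambda\sigma_j)\mathbf 1_{(0,1)}+\alpha b\sum_{i=1}^k\mathbf 1_{I_{i,z_i^j}}.$$
They are bounded by $A/2$, and their mutual distances are at least $3\lambda(1-\alpha)>2\lambda$.

An observation in $(1,2)$ reveals one letter of the word. After $m$ observations, the expected number of unrevealed letters is $k(1-\alpha/k)^m\le ke^{-2}$. With probability at least $1/2$, at most $k/2$ letters are unrevealed, and the word is then determined.

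With probability $(1-\alpha)^n\ge e^{-n\lambda^2/4}\ge e^{-ng(\lambda)/2}$, all of $n$ observations fall in $(0,1)$. Given this event, they are independent with density $1+3\lambda\sigma_j$, whose divergence from the uniform density is at most $9\lambda^2$. An estimate within $\lambda$ of $h_j$ identifies $j$. By Fano's inequality, the average conditional probability of failure is at least
$$1-\frac{9n\lambda^2+\log2}{\log N}\ge\frac14.\qquad■$$

**Proof of Theorem 2.1** Let $k$ be the number of candidates in Lemma 2.1. Then
$$\log(k+1)\le10\log2s+704\,ms\ell/n_1,$$
so $6\sqrt{\log(k+1)/n_2}$ is at most the last term of (2.2). If $k>M$, this term exceeds 2 and there is nothing to prove.

Otherwise, let $J$ be the first index with $\|c_J-f\|\le\epsilon(f)$. By Lemma 2.1, $J\le k$ outside an event of probability at most $2e^{-s}$. The candidates and $J$ are independent of the last $n_2$ observations. Apply Lemma 2.2 conditionally, with index $J$, and use $\|f_n-f\|\le\|f_n-c_J\|+\epsilon(f)$. ■

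**Proof of Proposition 2.2** Put $d=\lfloor16ps\rfloor\le m$. It suffices to prove Lemma 2.1 with $\ell=1$ and with $\epsilon(f,d)$ in place of $\epsilon(f)$. We repeat its proof, with $a=0$ under $R$. Under $R'$, we generate the list as before and then erase the fresh points before applying $T$. Inequality (3.2) remains valid.

The $i$th decision now only records whether $X_i$ is kept. Its conditional divergence is
$$D(1-pr,1-p)+D(pr,p)\le2p(r-1)^2.$$
By (3.1), inequality (3.3) holds with $\ell=1$.

With $R'$-probability at least $1/4$, the list before erasure has at least $2m$ points, and every subsequence of length $m$ of its first $m+d$ points gives an error at most $\epsilon(f,d)$. By (3.1), the expected number of erased points is at most $2ps$. More than $d$ points are therefore erased with probability at most $1/8$. Hence $R'(S)\ge1/8$, and we reach the same contradiction. ■

**Proof of Theorem 2.2** Write $s=s_n$ and $r=s/n$. In the definition of $\rho_n$, fix $f_0\in S$ and apply the map $h\mapsto(1-t)f_0+th$ to $q$ and to all members of $S$. By convexity of $\Theta_n$ and of $K$,
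$$\rho_n(ty)\ge t\rho_n(y),\qquad y>0,\ 0<t\le1. \tag{3.8}$$
Fix $0<\eta<1$ and an integer $k\ge\eta^{-2}$.

*The lower bound.* Let $\lambda<(1-\eta)^2\rho_n(r)$. By (3.8) and Lemma 2.3, there are a density $q$ and $h_1,\dots,h_k\in\Theta_n$, possibly repeated, with $K(q,h_j)\le(1-\eta)r$ and with radius greater than $\lambda$. Every value of an estimator $\hat f$ is farther than $\lambda$ from some $h_j$. By Lemma 2.5, for all large $n$,
$$\max_jP_{h_j}(\|\hat f-h_j\|>\lambda)\ge\frac1k\int\min_jh_j^{\otimes n}\ge\frac1ke^{-(1-\eta+o(1))s}>e^{-s}.$$
Thus $\lambda_n^*(s)\ge(1-\eta)^2\rho_n(r)$ for large $n$.

*The upper bound.* Round $T$ to a countable dense set of densities, so that its median error is at most $2\epsilon_n$. The choices made below then range over countably many configurations and are measurable.

Since $\epsilon_n=o(\rho_n(r))$ and $\rho_n(r)\le\sqrt{2r}$, we have $n/s=O(\epsilon_n^{-2})$. Apply Lemma 2.1 with $2s$ in place of $s$ and with $n_1$ as in (2.3). We obtain a deterministic $M'$ with $\log M'=o(s)$ such that, for every $f\in\Theta_n$, one of the first $M'$ candidates is within $2\epsilon_n$ of $f$ with probability at least $1-2e^{-2s}$.

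To each of these candidates $c$, attach the convex set $C(c)=\{h\in\Theta_n:\|h-c\|\le2\epsilon_n\}$. Discard $c$ if this set is empty. Put
$$\rho'=\rho_n((1+\eta)r)+2\epsilon_n.$$
Consider a set of at most $k$ candidates with radius greater than $\rho'$. Any choice of one density from each attached set has radius greater than $\rho_n((1+\eta)r)$. So Lemma 2.4 applies with $(1+\eta)r$ in place of $r$, and it rejects one of these candidates on the basis of the last $n_2$ observations. Do this for every such set.

The first candidate within $2\epsilon_n$ of $f$ is rejected with conditional probability at most
$$(M')^ke^{-n_2(1+\eta)r}=o(e^{-s}).$$
Every set of at most $k$ surviving candidates has radius at most $\rho'$, since otherwise one of its members would have been rejected. By Lemma 2.3, the set of all survivors has radius at most $\rho'/(1-\eta)$. Let $\hat f$ be a function within $\rho'/(1-\eta)+\epsilon_n$ of every survivor.

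For large $n$, with probability at least $1-e^{-s}$, we get from (3.8)
$$\|\hat f-f\|\le\frac{(1+\eta)\rho_n(r)+2\epsilon_n}{1-\eta}+3\epsilon_n.$$
Since $\epsilon_n=o(\rho_n(r))$, letting $\eta\to0$ completes the proof. ■

**Proof of Corollary 2.1** (a) Fix $0<\eta<1$ and take $s=ng((1-\eta)\lambda_n)$. By (1.2), $s$ is of order $n\lambda_n^2$. Hence $s\to\infty$ and $\ell=O(\log(eA_n/\epsilon_n))$, uniformly on $\Theta_n$. By admissibility and (2.3), the first and last terms of (2.2) are $o(\lambda_n)$. By concavity of $g^{-1}$, the middle term is at most $(n/n_2)(1-\eta)\lambda_n$.

The right side of (2.2) is thus below $\lambda_n$ for large $n$, and the probability in (2.4) is at most $3e^{-s}$. Apply (1.3) and let $\eta\to0$.

(b) Put $L=\log(eA/\lambda)$. For a constant $\kappa\ge16$, choose
$$s=\log(3/\delta)+\kappa+\lambda^2mL,\qquad n_1=\lceil\kappa mL\rceil,\qquad n_2=\lceil(1+\eta)s/g(\lambda)\rceil.$$
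By (1.3), $g^{-1}(s/n_2)\le(1-c\eta)\lambda$ for an absolute constant $c>0$. Also $n_1/s\le2\kappa/\lambda^2$, so $\ell\le2L+\log3\kappa$. Since $s/n_2\le\lambda^2$, the last term of (2.2) is $O(\lambda\sqrt{(\log\kappa)/\kappa})$.

This is at most $c\eta\lambda$ once $\kappa$ is large enough in terms of $\eta$. Finally, (1.2) shows that $n_1+n_2$ is at most (1.1). ■

**Proof of Corollary 2.2** Fix $0<\theta<1/2$. The levels $\theta\Delta_n$ are admissible, so (2.4) gives $V_n\ge(1-\theta)\Delta_n$ with probability tending to one. For $h\in\Theta_n^0$ we always have $V_n\le\|f_n-h\|$. On the preceding event, (2.4) therefore yields
$$L_n\le\sup_{h\in\Theta_n^0}P_h(\|f_n-h\|>(1-2\theta)\Delta_n)\le e^{-(1-o(1))ng((1-2\theta)\Delta_n)}.$$
Apply (1.3) with $\theta$ small enough. ■
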